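# Does Mixing Still Win When Reinforcement Learning Adapts? An Equal-Cost Separation and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) suffers from sampling noise, and on-policy distillation (OPD) suffers from teacher error. Anonymous (2026) proved that a fixed mixture of the two can beat both at equal cost, near the optimum of a two-stage model and with RL rates chosen in advance. That work left open whether mixing can win when RL also adapts its rates, stops adaptively, and spends its saved teacher cost on extra updates. We prove that it can. In the same model, for any costs and any budget that buys $K\ge20$ mixed updates, there is an open set of instances on which a constant mixture has regret more than $K/2$ times smaller than every such pure rule. We then lengthen the second stage to $H$ tokens, with initial error and reward noise of constant size. In this model we find the exact large-budget regret of optimal adaptive RL, of optimal adaptive OPD, and of the best small-step mixture. These limits give a necessary and sufficient condition for such a mixture to win by a constant factor.

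## 1 Introduction

In OPD, a student generates responses and a teacher supplies target probabilities along them (Agarwal et al., 2024). The signal has little noise, but it leads to the teacher's policy and not to the best one. RL aims at the best policy through a noisy signal. Averaging the two directions trades one error against the other, and it requires paying for both.

**The open comparison.** Theorem 4.1 of Anonymous (2026) gives a sufficient condition for a fixed mixture to beat both pure methods under one budget. Its RL competitor gets extra updates but must fix its rates before training. A second result there allows adaptive rates, but RL and the mixture then take two updates each. The explicit percentage gains certified in these two settings are 1.4% and 8%. Appendix J of that paper defines a *unified class* with both freedoms and leaves a positive separation from it open. Longer responses are also left open.

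**Our contribution.** We separate mixing from the unified class in the original model and in a long-response extension. We keep the estimators, the cost accounting, and the learner-dependent visitation of the earlier work.

**The technical obstacle.** An adaptive rule in this class knows its exact distance from the optimum. It can take a large step and stop if the outcome is lucky. It can also visit the second stage too often, learn faster there, and correct its first decision later. A lower bound must cover these strategies at every state, including nearly deterministic policies.

**What we prove.**

1. **The two-stage advantage survives adaptation and is unbounded.** Theorem 4.1 gives a criterion against the unified class. Proposition 4.2 verifies it for all costs. With 25 adaptive pure updates against 20 mixed updates, the regret ratio can exceed 10.
2. **The earlier criterion does not transfer.** Proposition 4.3 gives instances that satisfy it although adaptive RL beats the mixture.
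3. **Long responses have an exact threshold.** Theorem 4.4 identifies when teacher error is small enough to justify its cost. It needs no small scale parameter. At the costs used by Anonymous (2026), the regret reduction reaches $4/9$.

**Scope and limitations.** The two-stage results hold at small scales, and we do not decide the particular numerical parameter boxes of the earlier paper. The long-response theorem is asymptotic. It uses one logit per position and noise bounded away from zero, and its converse covers a stated class of mixtures. All results assume a known model and exact baselines.

## 2 Related Work

Table 1 compares our guarantees with the closest ones we know.

| Result | RL competitor | Model | Conclusion |
|---|---|---|---|
| Anonymous (2026), Thm. 4.1 | Prescribed, extra updates | Two stages, local | Sufficient condition |
| Anonymous (2026), Prop. D.3 | Adaptive, no extra update | Two stages, two updates | Gain above 8% |
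| **Thm. 4.1, Prop. 4.2** | **Adaptive, extra updates** | Two stages, local | Regret ratio above $K/2$ |
| **Thm. 4.4** | **Adaptive, extra updates** | Long responses, constant scale | Exact limits and threshold |

*Table 1: Equal-cost comparisons. The rows concern different instances.*

**Combining teachers and rewards.** Liu et al. (2025) prove an exponential sample-complexity benefit from supervised hints in tree search. Patel et al. (2026) allocate compute among training stages using approximate high-dimensional dynamics. Jiang et al. (2026) study the joint dynamics of sparse rewards and dense distillation. Sabbaghi et al. (2026) show that adding RL to OPD need not improve reward. Our question differs in requiring a lower bound against every adaptive rate rule at equal cost.

**Adaptive rates and controlled walks.** Collins-Woodfin et al. (2024) derive deterministic limits for stochastic gradient descent with sufficiently regular adaptive rates, over horizons proportional to the dimension. Our bound covers arbitrary rules and much longer horizons. Its potential builds on two earlier ideas: the truncated inverse powers of the norm used by Peres et al. (2012), and the reciprocal-moment argument in Lemma B.1 of Anonymous (2026). Gurel-Gurevich et al. (2013) show that control can concentrate a martingale near a target, an effect related to Proposition 4.3.

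The teacher floor and the two-stage moment recursion below are due to Anonymous (2026). Our optimal weight is classical inverse-error weighting, a scalar form of which appears in their Proposition C.1.

## 3 Problem Setup

**Responses and regret.** The student draws $A\sim\mathrm{Ber}(p)$. If $A=1$, it emits $H$ further independent tokens $B_t\sim\mathrm{Ber}(s_t)$. For the analysis we draw these tokens even when $A=0$ and leave them unused.

Fix $p_\star,s_\star\in(0,1)$, with logits $u_p,u_s$ and variances $h_p=p_\star(1-p_\star)$, $h_s=s_\star(1-s_\star)$. The parameter $\theta=(x,y)\in\mathbb R\times\mathbb R^H$ is the vector of logit errors:
$$p=\mathrm{sigmoid}(u_p+x),\qquad s_t=\mathrm{sigmoid}(u_s+y_t).$$
The mean reward is $A\{u_p-H\log\frac{1+e^{u_s}}2+u_s\sum_tB_t\}$. With a uniform reference policy and KL coefficient one, the regularized regret is
$$\mathcal L(\theta)=\mathrm{KL}(p\|p_\star)+pD_s,\qquad D_s=\sum_{t}\mathrm{KL}(s_t\|s_\star).$$
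Its quadratic part is $Q(\theta)=\frac12(h_px^2+p_\star h_s\|y\|^2)$.

**Update directions.** The teacher has logit errors $\bar\theta$ and probabilities $q_0,\dots,q_H$. Reward noise $\eta$ is centered, drawn afresh from a fixed law, and independent of the actions. Put $a=A-p$, $b_t=B_t-s_t$, and $G_t=\eta-\sum_{j\ge t}y_jb_j$. The exact-baseline reward direction and the teacher direction are
$$
\begin{aligned}
\widehat g_0&=a\Big\{\eta-(x+D_s)a-A\sum_jy_jb_j\Big\},&\qquad \widehat g_t&=Ab_tG_t,\\
\widehat u_0&=q_0-p,& \widehat u_t&=A(q_t-s_t).
\end{aligned}\tag{1}
$$
An update with rate $\lambda$ and weight $w$ adds $\lambda\widehat d$, where $\widehat d=r\widehat g+w\widehat u$ and $r=1-w$. The case $H=1$ is the model of Anonymous (2026).

**Costs and comparison classes.** A rollout, a reward, and a teacher query cost $c_0\ge0$, $c_R>0$, and $c_D>0$. For a budget $\mathcal B$, set
$$N=\Big\lfloor\frac{\mathcal B}{c_0+c_R}\Big\rfloor,\qquad K=\Big\lfloor\frac{\mathcal B}{c_0+c_R+c_D}\Big\rfloor,\qquad \chi=\frac{c_0+c_R+c_D}{c_0+c_R}.$$
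In the unified class, RL takes up to $N$ updates with rates in $[0,2]$. OPD takes any affordable number of updates with rates in $[0,4]$. Each rate is chosen before its episode and may depend on the model, the whole history, and internal randomness. Either method may stop at any stopping time and return its current iterate. We write $\mathfrak R_R^\star$ and $\mathfrak R_D^\star$ for the infima of expected regret over these two classes.

## 4 Central Results: A Three-Way Comparison with Adaptive Pure Methods

### The Two-Stage Model and a General Criterion

Take $H=1$ and a scale $\varepsilon>0$. Let $\theta_0=\varepsilon(x_0,y_0)$, $\bar\theta=\varepsilon(h_1,h_2)$, and $\eta=\varepsilon\zeta$, where $|\zeta|\le T$ and $\mathbb E\zeta^2=\nu$. The earlier paper specifies the teacher by probability offsets, which changes $h_1,h_2$ by $O(\varepsilon)$.

Fix a mixture with $K\ge1$ updates, constant rate $\lambda\in(0,2]$, and constant weight $w$. Its reference means and variances start at $(m_1,m_2,V_1,V_2)=(x_0,y_0,0,0)$ and follow
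$$
\begin{aligned}
m_1'&=m_1-\lambda h_p(m_1-wh_1),\qquad m_2'=m_2-\lambda p_\star h_s(m_2-wh_2),\\
V_1'&=\mu_1V_1+\lambda^2r^2\{h_p\nu+h_p(1-4h_p)m_1^2+p_\star(1-p_\star)^2h_s(V_2+m_2^2)\},\\
V_2'&=\mu_2V_2+\lambda^2r^2p_\star h_s\{\nu+(1-4h_s)m_2^2\}+\lambda^2h_ph_s^2(m_2-wh_2)^2.
\end{aligned}\tag{2}
$$
Here
$$\mu_1=(1-\lambda h_p)^2+\lambda^2r^2h_p(1-4h_p),\qquad \mu_2=1-p_\star+p_\star\{(1-\lambda h_s)^2+\lambda^2r^2h_s(1-4h_s)\}.$$
After $K$ steps, put $R_M=Q(m_1,m_2)+\frac12(h_pV_1+p_\star h_sV_2)$. For the pure methods, define
$$\rho_1=1-\frac{h_p}{1-3h_p},\qquad \rho_2=1-\frac{p_\star h_s}{1-3h_s},\qquad F_R=\tfrac12\big(h_p\rho_1^Nx_0^2+p_\star h_s\rho_2^Ny_0^2\big).$$
Let $F_D$ be the minimum of $Q$ over the axis-parallel rectangle with opposite corners $(x_0,y_0)$ and $(h_1,h_2)$.

**Theorem 4.1 (Two-stage separation from the unified class).** *Let $\Lambda=\max\{1,|x_0|,|y_0|,|h_1|,|h_2|,T\}$. There is an absolute constant $C$ such that, with $E=CN^9\Lambda^3$ and $0<\varepsilon\le1/E$,*
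$$\min\{\mathfrak R_R^\star,\mathfrak R_D^\star\}\ge\varepsilon^2\min\{F_R,F_D\}-E\varepsilon^3,\qquad |\mathbb E\mathcal L(\theta^M)-\varepsilon^2R_M|\le E\varepsilon^3.$$
*In particular, suppose $\Gamma=\min\{F_R,F_D\}-R_M>0$. Then the mixture beats the whole unified class by at least $\varepsilon^2\Gamma/2$ whenever $\varepsilon\le\min\{1,\Gamma/4\}/E$.*

**Interpretation.** Random actions limit how much one RL update can shrink the mean squared error. This limit holds separately at each state, so feedback cannot evade it. The theorem needs no invariant-rectangle hypothesis. The next result shows that its margin can be positive.

**Proposition 4.2 (Two winning regions).**

*(a) For all integers $N\ge K\ge20$, there are a constant mixture and a nonempty open set of parameters on which, for all sufficiently small $\varepsilon$,*
$$\min\{\mathfrak R_R^\star,\mathfrak R_D^\star\}>\frac K2\,\mathbb E\mathcal L(\theta^M).$$
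*If $2^K>100NK^2$, the teacher can also be taken to have lower regret than the initial student. This includes $(N,K)=(25,20)$.*

*(b) Fix the costs, $p_\star,s_\star,\lambda$, and $x_0,y_0>0$. Suppose that*
$$\max\{(1-\lambda h_p)^2,\ 1-p_\star+p_\star(1-\lambda h_s)^2\}<\gamma_-<\gamma_+<\max\{\rho_1,\rho_2\}^{\chi}.$$
*Let $(h_1,h_2,\nu)=(t\bar h_1,t\bar h_2,t^2\bar\nu)$, where $t>0$, the barred quantities are fixed and nonnegative, and $\bar h_1+\bar h_2>0$. There are $w\in(0,1)$ and $c<1$ such that $R_M\le c\min\{F_R,F_D\}$ for every large budget and every $t^2\in[\gamma_-^K,\gamma_+^K]$.*

**Reading the two regions.** In (a), the second decision is nearly deterministic, so RL learns it slowly. The teacher errs strongly in the opposite direction there, and a small tuned weight cancels the student's error.

Part (b) needs no cancellation. Its teacher improves both decisions and errs on the student's side of the optimum. For $p_\star=s_\star=0.9$ and $\lambda=2$, the left side of its hypothesis is below $0.71$, while $\rho_2^2>0.79$. It therefore applies whenever $c_D\le c_0+c_R$.

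### Why the Earlier Criterion Does Not Survive Feedback

The floor $F_R$ decays exponentially in $N$, whereas the earlier floor for prescribed schedules has order $\nu/N$. In general this loss is unavoidable.

**Proposition 4.3 (Failure of the prescribed-schedule criterion).** *Let $p_\star=s_\star=1/2$, $x_0=y_0=1$, and $\varepsilon\le0.01$, and let $\zeta$ be a uniform sign. Then*
$$\mathfrak R_R^\star\le6\varepsilon^2(1-10^{-4})^{\lfloor N/5\rfloor}.$$
*For fixed costs and every large budget, some teacher and mixture satisfy the hypotheses of Theorem 4.1 of Anonymous (2026) at all small scales, yet adaptive RL beats that mixture.*

### An Exact Teacher-Error, Noise, and Cost Threshold

With long responses, reward noise limits adaptive RL as well. Fix the costs, $p_\star,s_\star$, and constants $\Lambda,T\ge1$. Fix a centered noise law with $\mathbb E\eta^2=\nu$ and $1/T\le|\eta|\le T$. Put
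$$U_N=\frac{H\nu}{2N},\qquad D=\mathcal L(\bar\theta).$$
Let $\mathcal B\to\infty$. The length, the initial point $\theta_0=(x_0,y_0)$, and the teacher may vary subject to three conditions:

- $\log^4N\le H\le N^{1/5}$.
- $0\le x_0\le\Lambda$ and $1/\Lambda\le\|y_0\|\le\Lambda$.
- Each coordinate of $\bar\theta$ lies between zero and that of $\theta_0$, and $D/U_N\to\beta\in(0,\infty)$.

Call a prescribed schedule *regular* if
$$0\le\lambda_k\le\frac{\log^3N}{N},\qquad \sum_k\lambda_k\ge\log^{5/4}N.$$
Let $\mathfrak R_M^\star$ be the infimum of expected regret over mixtures with a fixed weight $w\in[0,1]$ and a regular schedule of at most $K$ updates. The pure classes are not restricted to regular schedules.

**Theorem 4.4 (Exact equal-cost comparison for long responses).** *If $p_\star>1/2$, then*
$$\frac{\mathfrak R_R^\star}{U_N}\to1,\qquad \frac{\mathfrak R_D^\star}{U_N}\to\beta,\qquad \frac{\mathfrak R_M^\star}{U_N}\to\frac{\beta\chi}{\beta+\chi}.\tag{3}$$
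*The last limit is attained with $w=\chi/(\beta+\chi)$. Consequently,*
$$\lim\frac{\mathfrak R_M^\star}{\min\{\mathfrak R_R^\star,\mathfrak R_D^\star\}}<1\quad\Longleftrightarrow\quad\beta<\frac{c_0+c_R+c_D}{c_D}.\tag{4}$$
*If also $\beta<1$, a mixture with a constant rate strictly beats the unified class at every large budget.*

*For $p_\star\le1/2$, the last two limits in (3) still hold, and $\liminf\mathfrak R_R^\star/U_N\ge p_\star$.*

**Reading the threshold.** To leading order, (4) says $D<H\nu/\{2(N-K)\}$. The teacher is worth its cost when its regret is below what RL would reach using only the $N-K$ forgone updates. The relative gain is largest at $\beta=1$, where the regret ratio is $\chi/(1+\chi)$. For costs $(3,1,1)$, mixing wins for $\beta<5$ and the best ratio is $5/9$.

**Proof mechanism.** The RL lower bound tracks the precision $1/\|y\|^2$ and has three ingredients.

1. *Lucky jumps are rare.* From a distant state, at most one token sequence lands very near the optimum, and that sequence is improbable.
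2. *Each visit adds little precision.* Near the optimum, a small step adds at most $(1+o(1))h_s/(H\nu)$ in expectation. A larger step almost always loses precision.
3. *Excess visitation does not pay.* We discount precision while the first logit is too high. A slow correction removes this discount too gradually to help. A fast correction destroys the precision whenever the second stage is visited.

## 5 Discussion

Mixing can beat pure methods that use adaptive rates, stopping, and extra updates together. The reason depends on the response length. In our two-stage regions, RL is limited by the randomness of its own actions. For long responses, reward noise imposes a floor whose leading constant feedback cannot improve when $p_\star>1/2$.

We have not determined the exact RL constant for $p_\star\le1/2$, or whether irregular or adaptive mixtures can win beyond (4). Prefix-dependent logits and learned baselines also remain open.

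## References

R. Agarwal, N. Vieillard, Y. Zhou, P. Stanczyk, S. Ramos Garea, M. Geist, and O. Bachem. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.

Anonymous. Reinforcement learning, on-policy distillation, or both? A finite-budget theory. Submission to ICLR 2027, 2026.

E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. W. Mackenzie, E. Paquette, and C. Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.

O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

X. Jiang, T. Feng, Z. Yang, Z. Zhang, W. Xu, H. Zhang, and X. Chu. When sparse reward meets dense distillation: Training dynamics of on-policy distillation. arXiv:2609.34849, 2026.

M. Liu, G. Farina, and A. Ozdaglar. UFT: Unifying supervised and reinforcement fine-tuning. arXiv:2505.16984, 2025.

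N. Patel, J. H. Lee, B. Confavreux, and A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.

Y. Peres, S. Popov, and P. Sousi. Self-interacting random walks. arXiv:1203.3459, 2012.

M. Sabbaghi, G. Pappas, H. Hassani, and A. Javanmard. When to follow the teacher: Advantage-based on-policy distillation. arXiv:2610.31563, 2026.

## Appendix Roadmap

Appendix A collects shared tools. Appendix B proves the two-stage results. Appendix C proves the RL lower bound in Theorem 4.4, and Appendix D completes that theorem. No proof relies on computer calculation.

## A Conditional Moments and the Teacher Floor

Write $v_p=p(1-p)$ and $v_t=s_t(1-s_t)$. The logarithms of $p,v_p,v_t$ are 1-Lipschitz in their logits. Also $\frac{d}{dx}\mathrm{KL}(p\|p_\star)=xv_p$, and similarly for each token. Thus each KL term increases as its logit error moves away from zero, and
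$$e^{-2\|\theta\|_\infty}Q(\theta)\le\mathcal L(\theta)\le e^{2\|\theta\|_\infty}Q(\theta).\tag{5}$$

**Lemma A.1 (Exact moments).** *Put $e_0=rv_p(x+D_s)+w(p-q_0)$ and $e_t=rv_ty_t+w(s_t-q_t)$. Given the current state, $\mathbb E\widehat d_0=-e_0$, $\mathbb E\widehat d_t=-pe_t$, and*
$$
\begin{aligned}
\operatorname{Var}\widehat d_0&=r^2\Big\{v_p\mathbb E\eta^2+v_p(1-4v_p)(x+D_s)^2+p(1-p)^2\sum_jv_jy_j^2\Big\},\\
\operatorname{Var}\widehat d_t&=r^2pv_t\Big\{\mathbb E\eta^2+(1-4v_t)y_t^2+\sum_{j>t}v_jy_j^2\Big\}+v_pe_t^2.
\end{aligned}
$$

*Proof.* If a centered Bernoulli variable has variance $v$, its square has mean $v$ and variance $v(1-4v)$. The three terms of $\widehat g_0$ are uncorrelated, and $\mathbb E[Aa^2]=p(1-p)^2$.

For a token, write $b_tG_t=b_tG_{t+1}-y_tb_t^2$. Here $G_{t+1}$ is centered and independent of $b_t$, with $G_{H+1}=\eta$. Apply the law of total variance conditionally on $A$. ∎

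**Lemma A.2 (Teacher floor, after Anonymous, 2026).** *Under every OPD rule, each coordinate stays between its initial value and the teacher's value.*

*Proof.* By the mean value theorem, an update of coordinate $i$ with rate $\alpha\le4$ multiplies $\theta_i-\bar\theta_i$ by $1-\alpha\bar v$ for some $\bar v\in[0,1/4]$. This factor lies in $[0,1]$. ∎

Throughout, we continue a stopped RL rule with zero rates, so its output is $\theta_N$.

## B The Two-Stage Separation

### B.1 Proof of Theorem 4.1

Implied constants in this proof are absolute. Put $R=15N^2\Lambda$, and take $C$ large enough that $\varepsilon R\le1$.

**Step 1: containment.** An RL or mixed update multiplies $x$ by $1-\lambda(ra^2+w\bar v)\in[-1,1]$, where $p-p_\star=\bar vx$. It then adds a term of size at most $2(D_s+|y|+\varepsilon\Lambda)$. Likewise, it multiplies $y$ by a number in $[-1,1]$ and adds at most $2\varepsilon\Lambda$.

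Over $N$ updates, therefore, $|y|\le3N\varepsilon\Lambda\le1$. Since $D_s\le y^2/8\le|y|$, we also get $|x|\le\varepsilon R$. Lemma A.2 gives the same bounds for OPD. With $(X,Y)=\theta/\varepsilon$, inequality (5) yields
$$\mathcal L=\varepsilon^2Q(X,Y)+O(\varepsilon^3R^3).$$

**Step 2: the pure floors.** Lemma A.2 gives $Q(X,Y)\ge F_D$ for OPD. For RL, condition on the history and the chosen rate $\alpha$. Replacing current probabilities by optimal ones in Lemma A.1 gives
$$
\begin{aligned}
\mathbb E[X'^2\mid\cdot]&\ge\{1-2\alpha h_p+\alpha^2h_p(1-3h_p)\}X^2-O(\varepsilon R^3),\\
\mathbb E[Y'^2\mid\cdot]&\ge\{1-2\alpha p_\star h_s+\alpha^2p_\star h_s(1-3h_s)\}Y^2-O(\varepsilon R^3).
\end{aligned}
$$
The minima of the braces over real $\alpha$ are $\rho_1,\rho_2\in[0,1]$. We substitute these minima before taking expectations. Iteration gives $\mathbb EQ(X_N,Y_N)\ge F_R-O(N\varepsilon R^3)$.

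**Step 3: the mixture.** The same replacement in Lemma A.1 gives (2). When (2) is written in raw moments, the one-step errors are $O(\varepsilon R^2)$ for the means and $O(\varepsilon R^3)$ for the second moments.

The raw-moment recursion is affine and triangular in the order: means, $\mathbb EY^2$, $\mathbb EX^2$. Its diagonal entries lie in $[0,1]$, because $\mu_1,\mu_2$ are mean squares of multipliers in $[-1,1]$. Means enter second moments with coefficients $O(\Lambda)$, and $\mathbb EY^2$ enters $\mathbb EX^2$ with coefficient $O(1)$.

The accumulated errors are thus $O(K\varepsilon R^2)$, $O(K^2\varepsilon R^3)$, and $O(K^3\varepsilon R^3)$. Since $K^3R^3=O(N^9\Lambda^3)$, both displayed bounds follow. Subtracting them gives the gap. ∎

### B.2 Proof of Proposition 4.2

**Part (a).** Put $h=1/(100NK)$ and $g=\{(1-h)^{-K}-1\}^{-1}\le1/(Kh)$. Choose
$$p_\star=\tfrac12,\quad h_s=h,\quad \lambda=2,\quad w=\tfrac1K,\quad \nu=\tfrac{h}{4K},$$
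$$h_1=\sqrt{2h},\quad h_2=-Kg,\quad x_0=2^Kh_1/K,\quad y_0=1.$$
Then $F_D=h/4$. Since $\rho_2\ge1-h$, we also have $F_R\ge(1-Nh)h/4\ge0.249h$.

By (2), $m_{2,k}=(1+g)(1-h)^k-g$. This sequence is convex and decreases from 1 to $m_{2,K}=0$, so $0\le m_{2,k}\le1-k/K$. Moreover, $h(m_{2,k}+g)\le h+1/K\le1.0005/K$. Using $\mu_2\le1$, for $k\le K$ we obtain
$$V_{2,k}\le K\{2h(1+\nu)+(1.0005/K)^2\}\le1.03/K.$$
At the root, $V_1'\le V_1/4+\nu+\frac h2(V_2+m_2^2)$. Since $\sum_{j\ge0}(j+1)^24^{-j}<3$ and $K\ge20$,
$$V_{1,K}\le\frac43\nu+\frac h2\Big(\frac43\cdot\frac{1.03}K+\frac3{K^2}\Big)\le\frac{1.1h}K.$$
Finally, $0\le m_{1,K}\le wh_1+2^{-K}x_0=2h_1/K$, so $m_{1,K}^2\le0.4h/K$. Therefore
$$R_M\le\frac hK\Big(\frac{1.5}8+\frac{1.03}4\Big)=\frac{0.445h}K,\qquad \min\{F_R,F_D\}>0.55K\,R_M.$$

The teacher has $Q(h_1,h_2)\le h/4+1/(4h)$, while $Q(x_0,y_0)=h/4+4^Kh/(4K^2)$. The former is strictly smaller when $2^K>100NK^2$. These strict inequalities persist on a neighborhood of the parameters. Theorem 4.1 and (5) transfer them to actual regret for small $\varepsilon$.

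**Part (b).** Let $\mu$ be the maximum on the left of the hypothesis, and fix $\gamma\in(\mu,\gamma_-)$. For small $r$ we have $\mu_1,\mu_2\le\gamma$. Jensen's inequality gives $(1-\lambda p_\star h_s)^2\le\mu$. Hence $m_{i,k}=wh_i+O(\mu^{k/2})$, and (2) gives successively
$$V_{2,k}=O(r^2t^2+k\gamma^k),\qquad V_{1,K}=O(r^2t^2+K^2\gamma^K).$$
The constants do not depend on $r,t,K$.

For large budgets, $F_D=Q(h_1,h_2)$ is a fixed positive multiple of $t^2$. As $t^2\ge\gamma_-^K$,
$$R_M\le\{(1-r)^2+C'r^2+o(1)\}F_D.$$
Fix $r>0$ small enough that $(1-r)^2+C'r^2<1$. Finally, $N\le\chi(K+1)$ and $t^2\le\gamma_+^K$ imply $F_R/F_D\to\infty$. ∎

### B.3 Proof of Proposition 4.3

On the scaled rectangle $|X|\le6$, $|Y|\le3$, every score has magnitude in $[0.47,0.53]$. An RL update replaces $X$ by a convex combination of $X$ and $(\zeta-AYb_1)/a-D_s/\varepsilon$. The latter has magnitude below 6. At a visit, it replaces $Y$ by a convex combination of $Y$ and $\zeta/b_1$. So the rectangle is invariant, and $\mathcal L\le6\varepsilon^2$ on it.

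While $Y\ne0$, designate the outcome $A=B_1=1$, $\zeta=-\operatorname{sign}Y$. When $Y=0$, designate $A=0$, $\zeta=\operatorname{sign}X$, which leaves $Y$ unchanged. Choose the rate that sends the targeted coordinate to zero under the designated outcome, capped at 2. Stop at the origin.

A designated outcome changes the targeted magnitude from $z$ to at most $(0.56z-0.94)_+$. At most two designated leaf steps followed by at most three designated root steps therefore reach the origin from any state. Their probability is at least $(0.47^2/2)^2(0.47/2)^3>10^{-4}$. Applying this to successive blocks of five updates proves the bound.

Now take $(h_1,h_2)=(1/N,0)$, $\lambda=2$, and $r=N^{-3}$. Recursion (2) gives
$$R_M=\frac{(1-N^{-3})^2}{8N^2}+O(N^{-6})<\frac1{8N^2}$$
for large budgets. The earlier theorem compares $R_M$ with the teacher floor $1/(8N^2)$ and with an RL floor. By Proposition I.1 of that paper, the RL floor is at least $\frac12\{(N+4)^{-1}+(N+8)^{-1}\}$. Its margin is therefore positive. Its rectangle conditions (their equation 67) hold with radii $(6,3)$, step cap 2, and $\varepsilon_0=0.01$.

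For small $\varepsilon$, Theorem 4.1 shows that this mixture has regret at least $\varepsilon^2/(16N^2)$. This exceeds the adaptive RL bound for large $N$. ∎

## C The Adaptive RL Floor for Long Responses

Constants in Appendices C and D depend only on the fixed quantities of Theorem 4.4. All statements are for large $N$. In this appendix, $o(\cdot)$ is uniform over states and rates $\alpha\in[0,2]$. Write $g_t=b_tG_t$, and let $y^+=y+\alpha g$ be the successor of $y$ when $A=1$.

### C.1 Jumps from Distant States

Put $\epsilon_1=1/(2T\sqrt H)$ and $\epsilon_2=1/(48T^3H)$.

**Lemma C.1.** *If $\|y\|>\epsilon_1$, then $\Pr(\|y^+\|\le\epsilon_2)\le\exp(-c\sqrt{H/\log H})\le N^{-2}$.*

*Proof.* If $\alpha\le8T\epsilon_2$, then
$$\|y^+-y\|\le\alpha\sqrt H(T+\sqrt H\|y\|)\le3T^2\alpha H\|y\|\le\|y\|/2,$$
so the event is impossible. Assume $\alpha>8T\epsilon_2$ and condition on $\eta$. Call a token sequence *successful* if it gives $\|y^+\|\le\epsilon_2$.

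**Step 1: success keeps every $G_t$ away from zero.** Substituting $y_t=y_t^+-\alpha b_tG_t$ into $G_{t+1}=G_t+y_tb_t$ gives
$$G_{t+1}=(1-\alpha b_t^2)G_t+b_ty_t^+.$$
Thus $|G_t|\ge|G_{t+1}|-|y_t^+|$. On a successful sequence, $|G_t|\ge1/T-\sqrt H\epsilon_2\ge1/(2T)$ for all $t\le H+1$.

**Step 2: at most one sequence succeeds.** Suppose two do, and let $t$ be the last position where they differ. They share $G_{t+1}$. Hence $y_t+\alpha bG_{t+1}-\alpha y_tb^2$ has magnitude at most $\epsilon_2$ for both $b=1-s_t$ and $b=-s_t$.

The probability-weighted mean of these two values is $(1-\alpha v_t)y_t$, so $|y_t|\le2\epsilon_2$. Their difference then has magnitude
$$\alpha|G_{t+1}-(1-2s_t)y_t|\ge\alpha/(4T)>2\epsilon_2,$$
a contradiction.

**Step 3: that sequence is improbable.** Its probability is $e^{-I}$, where $I=\sum_t\log\frac1{1-|b_t|}\ge\sum_t|b_t|$. We have
$$|y_t|\le|u_s|+\log\frac1{|b_t|}+\log\frac1{1-|b_t|}.$$
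Together with $b\log(1/b)\le b\log H+1/H$ for $b\in(0,1)$, this gives
$$\max_t|G_t|\le T+1+(|u_s|+1+\log H)I.$$
We may assume $I\le\sqrt H$. Some position has $|b_t|\le I/H\le H^{-1/2}$, and hence $|y_t|\ge2$. Success at that position requires
$$1\le|y_t^+-y_t|\le\frac{2I}H\{T+1+(|u_s|+1+\log H)I\}.$$
This forces $I\ge c\sqrt{H/\log H}$. The last inequality of the lemma follows from $H\ge\log^4N$. ∎

### C.2 A Potential That Discounts Excess Visitation

Put $W=\|y\|^2+1/N$ and $\Phi=1/W\le N$. With $M=\sqrt N$ and $\ell=3\log N$, define
$$f(t)=(t^\ell+M^\ell)^{1/\ell}-M.$$
This function is increasing and convex on $[0,\infty)$, with $f(0)=0$. It satisfies
$$t-M\le f(t)\le tf'(t)\le t,\qquad tf''(t)\le\ell f'(t),\qquad f(M/2)\le1/N.\tag{6}$$

Assume $p_\star>1/2$. Fix a smooth nonincreasing function $\phi$ equal to 1 on $(-\infty,-1/8]$ and to $p_\star$ on $[-1/16,\infty)$. Set $\psi(x)=\phi(\log x/\log N)$ for $x>0$, and $\psi(x)=1$ otherwise. With $\epsilon_3=N^{-1/8}$,
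$$|x\psi'(x)|=o(1),\qquad |\psi'|\le\epsilon_3^{-1},\qquad |\psi''|\le\epsilon_3^{-2},\qquad p\,\psi(x)\le(1+o(1))p_\star.\tag{7}$$
The last bound holds because $\psi=p_\star$ once $x\ge N^{-1/16}$. Our potential is $\Psi(\theta)=\psi(x)f(\Phi)$.

**Lemma C.2.** *At every state and for every $\alpha\in[0,2]$, the RL successor $\theta'=(x',y')$ satisfies*
$$\mathbb E\Psi(\theta')\le\Psi(\theta)+(1+o(1))\frac{p_\star h_s}{H\nu}.$$

*Proof.* Write $\Phi^+$ and $\Phi'$ for the precisions of $y^+$ and $y'$. Thus $\Phi'=\Phi^+$ if $A=1$, and $\Phi'=\Phi$ otherwise. Additive errors of order $1/N$ are $o(1/H)$ and can be absorbed.

**Step 1: distant states.** If $\|y\|>\epsilon_1$, Lemma C.1 gives $\Phi'\le\epsilon_2^{-2}\le M/2$ with probability at least $1-N^{-2}$. By (6), $\mathbb E\Psi(\theta')\le2/N$.

**Step 2: estimates at the remaining states.** Assume $\|y\|\le\epsilon_1$. Then $1/(2T)\le|G_t|\le2T$ and $|b_t|\ge v_t=(1+o(1))h_s$. Consequently $cH\le\|g\|^2\le CH$. With $S=\sum_ty_tb_t$,
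$$\langle y,g\rangle=\eta S-\tfrac12S^2-\tfrac12\sum_ty_t^2b_t^2.$$
It follows that $|\langle y,g\rangle|\le C(|S|+\|y\|^2)$ and $\mathbb E\langle y,g\rangle^2\le CW$.

Define the relative step size and the relative change at a visit by
$$z=\alpha\sqrt{H/W},\qquad \Delta=\frac{2\alpha\langle y,g\rangle+\alpha^2\|g\|^2}{W}.$$
Then $\Phi^+=\Phi/(1+\Delta)$. By Hoeffding's inequality, the event $\mathcal E=\{|S|\le\|y\|\sqrt{\log N}\}$ has probability at least $1-2N^{-2}$. On this event,
$$\Delta\ge c_1z(2z-z_0),\qquad z_0=C_1\sqrt{(\log N)/H},\tag{8}$$
for suitable constants $c_1,C_1>0$. In particular, $\Delta\ge-o(1)$ there. If $\Phi\le M/4$, then $\Phi'\le M/2$ on $\mathcal E$, and so $\mathbb E\Psi(\theta')\le3/N$.

From now on assume $\Phi>M/4$, so that $\sqrt W/\epsilon_3=o(1)$. Suppose $z\le\sqrt H$, which means $\alpha\le\sqrt W=o(1)$. Since $|\widehat g_0|\le C(1+|x|)$, we have $\psi(x')=\psi(x)$ when $x>1$. For every $x>0$ and every outcome, therefore,
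$$|\psi(x')-\psi(x)|\le C\alpha/\epsilon_3=o(z/\sqrt H).\tag{9}$$

**Step 3: large steps, $z\ge z_0$.** Convexity, $f(0)=0$, and (8) give
$$\mathbb Ef(\Phi')\le\Big\{1-p+\frac p{1+c_1z^2}\Big\}f(\Phi)+\frac2N.$$
We check that $\mathbb E\Psi(\theta')\le\Psi(\theta)+O(1/N)$ in three cases.

- If $x\le0$, then $\psi(x')\le1=\psi(x)$, and the braces are at most 1.
- If $x>0$ and $z\le\sqrt H$, the braces are at most $1-c\min\{z^2,1\}$. This outweighs (9), because $\psi\ge p_\star$ and $z/\sqrt H\le\min\{z^2,1\}$.
- If $x>0$ and $z>\sqrt H$, the braces are at most $1-p_\star+o(1)\le p_\star\le\psi(x)$, while $\psi(x')\le1$. This is where $p_\star>1/2$ is needed.

**Step 4: small steps, $z<z_0$.** Now $|\Delta|\le Cz=o(1/\ell)$ for every outcome. By (6), $f'$ changes by at most a factor of two between $\Phi$ and $\Phi^+$. Taylor's theorem gives
$$f(\Phi^+)-f(\Phi)\le\Phi f'(\Phi)(-\Delta+C\ell\Delta^2),\qquad |f(\Phi^+)-f(\Phi)|\le Cz\,\Phi f'(\Phi).$$
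We have $\mathbb E\langle y,g\rangle=-\sum_tv_ty_t^2$ and $\mathbb E\|g\|^2\ge\nu\sum_tv_t$. Also $\ell\,\mathbb E\Delta^2\le C\ell z^2(1/H+z^2)=o(z^2)$. Therefore
$$\psi(x)\,\mathbb E[f(\Phi')-f(\Phi)]\le p\,\psi(x)\,\Phi f'(\Phi)\,h_s\{(2+o(1))\alpha-(1-o(1))\nu z^2\}.\tag{10}$$

If $x\le0$ or $x>1$, then $\psi(x')\le\psi(x)$, so (10) bounds the expected change in $\Psi$. If $0<x\le1$, that change contains two further terms. The first is $f(\Phi)\,\mathbb E[\psi(x')-\psi(x)]$. By (7) and $D_s\le W$,
$$\mathbb E[\psi(x')-\psi(x)]\le\alpha|\psi'(x)|(x+D_s)+C\alpha^2/\epsilon_3^2=o(\alpha)+o(z^2).$$
The second is the expected product of the changes in $\psi$ and $f$. By (9), it is $o(z^2)\,\Phi f'(\Phi)$. Since $f(\Phi)\le\Phi f'(\Phi)$ and $p\psi(x)\ge1/4$, both terms can be absorbed into the right side of (10).

Finally, $z^2=\alpha^2H\Phi$. The maximum over $\alpha$ of the braces in (10) is thus $(1+o(1))/(H\Phi\nu)$. The bounds $f'\le1$ and (7) finish the proof. ∎

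### C.3 From the Potential to Regret

Initially $\Phi\le\Lambda^2$, so $\Psi(\theta_0)\le1/N$. Lemma C.2 holds for whichever rate the history selects. Every adaptive RL rule therefore satisfies
$$\mathbb E\Psi(\theta_N)\le(1+o(1))\frac{Np_\star h_s}{H\nu}.\tag{11}$$

At every state we also have
$$\mathcal L(\theta)\ge(1-o(1))\frac{p_\star h_s}2\Big\{\frac1{\Psi(\theta)+M}-\frac1N\Big\}.\tag{12}$$
To see this, first suppose $|x|>\epsilon_3$. Then the root KL is at least $c\epsilon_3^2\ge1/M$, which suffices. If $|x|\le\epsilon_3$, then $\psi(x)=1$, so the braces are at most $\min\{\|y\|^2,1/M\}$. In that case (12) follows from (5) and the monotonicity of $D_s$ along rays.

Apply Jensen's inequality to (12) and use (11). Since $M=o(N/H)$ and $H\to\infty$,
$$\mathfrak R_R^\star\ge(1-o(1))U_N.\tag{13}$$

If $p_\star\le1/2$, take $\psi\equiv1$ instead. The arguments given for $x\le0$ then apply at every $x$, with $p\psi\le1$. This removes $p_\star$ from (11), and (12) gives $\mathfrak R_R^\star\ge(p_\star-o(1))U_N$.

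## D The Mixed Risk and the Exact Threshold

### D.1 Regret of a Regular Schedule

Put $\kappa_0=h_p$ and $\kappa_t=p_\star h_s$ for $t\ge1$. For a regular schedule of $n\le N$ updates, define
$$\omega_{k,i}=\lambda_k\kappa_i\prod_{k<j<n}(1-\lambda_j\kappa_i),\qquad \Omega_i=\sum_{k<n}\omega_{k,i}^2.$$
The weights telescope, so $1-1/N\le\sum_k\omega_{k,i}\le1$. Hence
$$(1-1/N)^2/n\le\Omega_i\le\max_k\lambda_k.\tag{14}$$

**Lemma D.1.** *Uniformly over regular schedules and $w\in[0,1]$,*
$$\mathbb E\mathcal L(\theta_n)=w^2D+\frac{r^2\nu}2(\Omega_0+H\Omega_1)+O(N^{-1/25}U_N).$$

*Proof.* Put $\delta=N^{-3/8}$. By (5), $\|\bar\theta\|=O(\sqrt{H/N})=o(\delta)$. Lemma A.1 writes each coordinate update as
$$\theta_{k+1,i}=(1-\lambda_k\gamma_{k,i})\theta_{k,i}+\lambda_k\varphi_{k,i}+\lambda_k\xi_{k,i}.$$
Here $\xi_k$ is a martingale difference. Omitting $k$, the other coefficients are
$$
\begin{aligned}
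\gamma_0&=rv_p+w\frac{p-p_\star}x,&\qquad \varphi_0&=w(q_0-p_\star)-rv_pD_s,\\
\gamma_t&=p\Big(rv_t+w\frac{s_t-s_\star}{y_t}\Big),& \varphi_t&=wp(q_t-s_\star),
\end{aligned}
$$
with the quotients extended continuously at zero.

**Step 1: the accumulated noise is small.** Let $\tau$ be the first time that $\|y\|>\Lambda+1$ or $|x|>\Lambda+(\Lambda+1)^2$. Before $\tau$, we have $c\le\gamma_{k,i}\le1/4$ and $|\xi_{k,i}|\le C\sqrt H$.

Put $Z_k=\sum_{j<k\wedge\tau}\lambda_j\xi_j$. By the maximal Azuma–Hoeffding inequality, the event $\mathcal G=\{\max_k\|Z_k\|_\infty\le\delta\}$ fails with probability at most
$$2(H+1)\exp\{-c\delta^2N/(H\log^6N)\}\le N^{-2}.$$

**Step 2: the iterates approach the optimum.** For $k<\tau$, the number $\theta_{k+1,i}-Z_{k+1,i}$ is a convex combination of $\theta_{k,i}-Z_{k,i}$ and $\varphi_{k,i}/\gamma_{k,i}-Z_{k,i}$. The second has weight $\lambda_k\gamma_{k,i}$. On $\mathcal G$, for $j\le k\le\tau\wedge n$, this gives
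$$|\theta_{k,i}|\le|\theta_{j,i}|\exp\Big(-c\sum_{j\le l<k}\lambda_l\Big)+3\delta+\max_{j\le l<k}\frac{|\varphi_{l,i}|}{\gamma_{l,i}}.\tag{15}$$
The last ratio is at most $\delta$ for a token and at most $\delta+D_s$ for the root. Taking $j=0$ yields
$$\|y_k\|\le\Lambda+4\sqrt H\delta,\qquad |x_k|\le\Lambda+4\delta+(\Lambda+1)^2/8.$$
Hence $\tau>n$ on $\mathcal G$.

Split the schedule into three consecutive blocks, each with rate sum at least $\frac14\log^{5/4}N$. After the first block, (15) gives $\|y_k\|_\infty\le5\delta$, and so $D_s\le4H\delta^2\le\delta$. Now apply (15) to the root from the start of the second block. On $\mathcal G$, we obtain $\|\theta_k\|_\infty\le6\delta$ for all $k\ge k_2$, where $k_2$ is the start of the third block.

**Step 3: linearization.** When $\|\theta_k\|_\infty\le6\delta$, Lemma A.1 gives
$$\mathbb E[\widehat d_i\mid\theta_k]=-\kappa_i(\theta_{k,i}-w\bar\theta_i)+O(H\delta^2),\qquad \mathbb E[\xi_{k,i}^2\mid\theta_k]=r^2\nu\kappa_i+O(\delta).$$
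Define
$$Y_i=w\bar\theta_i+\kappa_i^{-1}\sum_{k_2\le k<n}\omega_{k,i}\,\xi_{k,i}\,\mathbf 1\{\|\theta_k\|_\infty\le6\delta\}.$$
The product of $1-\lambda_k\kappa_i$ over the third block is at most $1/N$. Unrolling that block shows that $\|\theta_n-Y\|_\infty=O(H\delta^2)=O(N^{-11/20})$ on $\mathcal G$. The omitted weights with $k<k_2$ sum to at most $1/N$. Orthogonality of martingale differences therefore gives
$$\mathbb EQ(Y)=w^2Q(\bar\theta)+\tfrac12\{r^2\nu+O(\delta)\}(\Omega_0+H\Omega_1)+O(H/N^2).$$
By (14), this is $O(U_N\log^3N)$. Cauchy–Schwarz then yields
$$\mathbb E\big[|Q(\theta_n)-Q(Y)|\mathbf 1_{\mathcal G}\big]=O(U_NN^{-1/20}\log^{3/2}N).$$

By (5), replacing $Q$ by $\mathcal L$ at $\bar\theta$, and at $\theta_n$ on $\mathcal G$, has relative error $O(\delta)$. On every outcome, $\mathcal L\le CH$ and $Q(Y)\le CH^2$. The complement of $\mathcal G$ thus contributes $O(H^2/N^2)$. All these errors are $O(N^{-1/25}U_N)$. ∎

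### D.2 Completion of Theorem 4.4

**An efficient schedule.** For $n\in\{K,N\}$, choose
$$\lambda_k=\frac1{\kappa_1n_k},\qquad n_k=\frac n{\log^2N}+\Big(k-\frac n{\sqrt{\log N}}\Big)_+.\tag{16}$$
This schedule is regular. The value of $\Omega_1$ after $k$ updates satisfies
$$\Omega^{(0)}=0,\qquad \Omega^{(k+1)}=(1-1/n_k)^2\Omega^{(k)}+1/n_k^2.$$
Since $n_{k-1}\ge n_k-1$, induction gives $\Omega^{(k+1)}\le1/n_k$. Together with (14), this shows $\Omega_1=(1+o(1))/n$. Also $\Omega_0\le\log^3N/N=o(U_N)$.

**The pure methods.** Lemma D.1 with $w=0$, $n=N$, and schedule (16) matches the lower bound (13).

For OPD, Lemma A.2 keeps $p\ge q_0$ and keeps each KL term at least as large as the teacher's. Thus $\mathfrak R_D^\star\ge D$. Lemma D.1 with $w=1$ and $n=K$ gives the matching upper bound, and these updates are affordable.

**The mixture.** Since $N/K\to\chi$, Lemma D.1 and (14) show that every regular mixture satisfies
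$$\mathbb E\mathcal L/U_N\ge w^2\beta+(1-w)^2\chi-o(1),$$
uniformly in $w$ and the schedule. Schedule (16) with $n=K$ attains this bound up to $o(1)$. The minimum over $w$ is $\beta\chi/(\beta+\chi)$, reached at $w=\chi/(\beta+\chi)$. This proves (3).

That minimum is always below $\beta$. It is below 1 exactly when $\beta<\chi/(\chi-1)$, which is (4). Nothing in the OPD or mixture calculations uses $p_\star>1/2$.

**A constant rate.** Take $K$ updates with $\lambda=\log^2N/N$ and $r=\log^{-3}N$. Lemma D.1 and (14) give
$$\mathbb E\mathcal L\le(1-\log^{-3}N)D+O(U_N\log^{-4}N)<D\le\mathfrak R_D^\star$$
for large budgets. If $\beta<1$ and $p_\star>1/2$, then (13) also gives $D<\mathfrak R_R^\star$ for large budgets. This completes the proof. ∎
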